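# IDEAL POINTS THROUGH THE SMALLEST ADMISSIBLE CONE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balbás, Jiménez Guerra and Núñez proved that a point $y_0$ of an ordered Banach space is ideal for a multiobjective program whenever the positive functionals for which $y_0$ is a lower bound of the objective distinguish points. We prove this theorem in a few lines from the definitions, in every Hausdorff locally convex space, by keeping the space and enlarging its cone. Their theorem on maximal optimization and their two density theorems also receive short proofs. In the density theorem for convex programs the strict support hypothesis is kept, while reflexivity and the denting point hypothesis are removed.

**Key Words**

Ordered Locally Convex Space; Multiobjective Programming; Ideal Point; Pointed Cone; Maximal Optimization.

## INTRODUCTION.

This paper deals with the program

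$$\left.\begin{array}{c}\text{Min } f(x)\\ x\in D\end{array}\right\}\qquad (1)$$

whose objective takes values in a Hausdorff locally convex space $Y$ ordered by a pointed closed convex cone $Y_+$. A minimal value of $f$ is seldom a lower bound of $f(D)$. Balbás, Jiménez Guerra and Núñez [2] studied the positive linear transformations which turn a given point $y_0$ into a lower bound, and they called $y_0$ ideal when the finest of these transformations is a topological isomorphism. Their main result [2, Theorem 9] says that, if $Y$ is a Banach space, this happens as soon as the positive functionals $y'$ with $y'(y_0)\le y'f(x)$ on $D$ distinguish points. They applied it to approximate certain optimal values by ideal points [2, Theorems 11 and 13].

The proof in [2] has three stages. A finest transformation is obtained from products of locally convex spaces and Zorn's lemma. An isomorphic transformation is then built inside a space of continuous functions, using the Alaoglu–Bourbaki and Hahn–Banach theorems. Finally, the two are compared. In the first section (Theorem 2) we verify directly that the identity of $Y$ is a finest transformation, once $Y$ is ordered by the closed convex cone generated by $Y_+$ and $f(D)-y_0$. The only tool is that a continuous linear preimage of a closed convex cone is a closed convex cone. Passing to a quotient gives the general existence theorem [2, Theorem 6] in explicit form (Theorem 3).

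In the second section both density theorems are deduced from a single inequality (Lemma 5). For convex programs, one separation of a point from a convex set replaces the truncations and the weak compactness argument of [2], so that neither reflexivity nor dentability is needed. The same lemma determines the closure of the set of ideal points (Theorem 8).

Two of the ideas come from [2] itself. Its Remark 10 observes, after the main proof, that the final cone is the intersection of all the admissible ones; here such an intersection is the starting point. Displacing the optimal value and perturbing its supporting functional is the method of [2, Theorem 11]. Ideal points were studied further in [1], [3], [4] and [7]. As we recall it, that literature already describes them by pointed cones containing $Y_+$ and $f(D)-y_0$, and we claim no novelty for this description. We have not been able to consult the full texts of those four papers, so our comparison of proofs and hypotheses is with [2]. The geometry behind Theorem 8 is the classical polarity between barrier and recession cones (recalled in [5, Section 2]). Related criteria for a generated cone to be pointed appear in [8, Lemma A.2] and [6, Section 4].

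## PRELIMINARIES AND NOTATIONS.

Throughout, $Y$ is a real Hausdorff locally convex space, $Y_+\subset Y$ is a closed convex cone which is pointed (that is, $Y_+\cap(-Y_+)=\{0\}$), $D$ is a set and $f:D\to Y$ is any function. We write $Y'$ for the topological dual, $Y'_+$ for the set of its elements which are nonnegative on $Y_+$, and $\mathcal Y'_+$ for the set of those which are strictly positive on $Y_+\setminus\{0\}$. A subset of $Y'$ *distinguishes points* if $0$ is the only vector on which all its elements vanish.

For $y_0\in Y$, put

$$M(y_0)=\{y'\in Y'_+ : y'(y_0)\le y'f(x)\text{ for every }x\in D\},$$

and let $C(y_0)$ be the intersection of all the closed convex cones of $Y$ which contain both $Y_+$ and $f(D)-y_0$.

Theorem 2 uses no external result. Afterwards we use the elementary properties of quotient spaces and the *separation theorem* [9, II.9.2]: if $K\subset Y$ is nonempty, closed and convex and $z\notin K$, then $y'(z)<\inf y'(K)$ for some $y'\in Y'$.

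## 1. THE SMALLEST CONE AND IDEAL POINTS.

We first recall the notions of [2, Definitions 1 and 8].

**Definition 1.** Let $\mathcal S(y_0)$ be the class of the triples $(W,W_+,T)$ in which $W$ is a Hausdorff locally convex space, $W_+$ is a pointed closed convex cone of $W$, and $T:Y\to W$ is a continuous linear surjection such that

$$T(Y_+\setminus\{0\})\subset W_+\setminus\{0\}\qquad\text{and}\qquad T(f(D)-y_0)\subset W_+ .$$

The triple $(W,W_+,T)$ *precedes* $(U,U_+,S)$ if $S=\pi T$ for some continuous linear surjection $\pi:W\to U$ with $\pi(W_+)\subset U_+$. A *maximum* of $\mathcal S(y_0)$ is an element which precedes every element. The point $y_0$ is *ideal* if $\mathcal S(y_0)$ has a maximum and the operator of every maximum is a topological isomorphism.

The maxima in this sense are exactly the representatives of the maximum equivalence class of [2]. The first section of that paper has the standing assumption

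$$M(y_0)\cap\mathcal Y'_+\neq\emptyset ,\tag{P}$$

which ensures that $\mathcal S(y_0)$ is nonempty, since it contains $(\mathbb R,\mathbb R_+,y')$ for any nonzero $y'$ in this intersection. We do not need (P). To recover the density theorems in full, however, we shall check that under the hypotheses of [2] our ideal points satisfy it.

**Theorem 2.** *If $M(y_0)$ distinguishes points, then $y_0$ is an ideal point of (1) and $(Y,C(y_0),\mathrm{id})$ is a maximum of $\mathcal S(y_0)$. If moreover $Y$ is a Banach space, then so is the space $W$ of every maximum $(W,W_+,T)$.*

**Proof.** Write $C=C(y_0)$. Suppose that a continuous linear map $S$ sends $Y_+$ and $f(D)-y_0$ into a closed convex cone $U_+$. Then $S^{-1}(U_+)$ is a closed convex cone containing both sets, and hence

$$S(C)\subset U_+ .\tag{2.1}$$

By (2.1), every $y'\in M(y_0)$ is nonnegative on $C$, so it vanishes on $C\cap(-C)$. Since $M(y_0)$ distinguishes points, $C$ is pointed, and therefore $(Y,C,\mathrm{id})\in\mathcal S(y_0)$. By (2.1) again, this triple precedes every $(U,U_+,S)\in\mathcal S(y_0)$, with $\pi=S$. Thus it is a maximum.

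Any other maximum $(W,W_+,T)$ precedes it, so $\pi T=\mathrm{id}$ for some continuous linear $\pi:W\to Y$. As $T$ is onto, it is a topological isomorphism with inverse $\pi$. If $Y$ is a Banach space, $w\mapsto\|\pi(w)\|$ is a complete norm defining the topology of $W$. ∎

The hypothesis of [2, Theorem 9] is that $Y$ is a Banach space and that the elements of $M(y_0)$ of norm at most one distinguish points, so that theorem is now completely proved. The next result contains [2, Theorem 6].

**Theorem 3.** *Suppose that (P) holds or that $\mathcal S(y_0)$ is nonempty. Let $C=C(y_0)$ and $L=C\cap(-C)$, and let $q:Y\to Y/L$ be the quotient map. Then $(Y/L,q(C),q)$ is a maximum of $\mathcal S(y_0)$.*

**Proof.** The subspace $L$ is closed, so $Y/L$ is a Hausdorff locally convex space. Since $q^{-1}(q(C))=C+L=C$, the convex cone $q(C)$ is closed and pointed.

The inclusion (2.1) did not depend on the hypothesis of Theorem 2. It shows that the elements of $M(y_0)$ and the operators of the triples of $\mathcal S(y_0)$ all vanish on $L$. By assumption, one of these maps has no zero in $Y_+\setminus\{0\}$. Hence $L\cap Y_+=\{0\}$ and $(Y/L,q(C),q)\in\mathcal S(y_0)$.

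Given $(U,U_+,S)\in\mathcal S(y_0)$, the equality $S(L)=\{0\}$ gives $S=\pi q$ for a continuous linear surjection $\pi$, and $\pi(q(C))=S(C)\subset U_+$. ∎

**Corollary 4.** *For $y_0\in Y$, the following conditions are equivalent:*

4.1. *$y_0$ is an ideal point of (1).*

4.2. *$C(y_0)$ is pointed.*

4.3. *$M(y_0)$ distinguishes points.*

**Proof.** Under 4.1, the operator of a maximum is injective, and by (2.1) it vanishes on $C(y_0)\cap(-C(y_0))$. This gives 4.2.

Assume 4.2 and let $v\ne0$. Changing its sign if necessary, we have $v\notin C(y_0)$, so $y'(v)<\inf y'(C(y_0))\le 0$ for some $y'\in Y'$. A functional bounded below on a cone is nonnegative on it. Thus $y'\in M(y_0)$, which gives 4.3.

Finally, 4.3 implies 4.1 by Theorem 2. ∎

## 2. APPROXIMATION OF OPTIMAL VALUES BY IDEAL POINTS.

In this section $D$ is nonempty, and we put

$$E=\overline{\mathrm{co}}\,\big(f(D)+Y_+\big),\qquad B=\{y'\in Y'_+ : \inf y'f(D)>-\infty\}.$$

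A functional bounded below on a translate of $Y_+$ is nonnegative on $Y_+$. Therefore $B$ is precisely the set of the elements of $Y'$ which are bounded below on $E$.

**Lemma 5.** *Suppose that $B$ distinguishes points. If $y_1\in Y$ and $y'_0\in Y'_+$ satisfy $y'_0(y_1)<\inf y'_0f(D)$, then $y_1$ is an ideal point of (1). If in addition $B$ meets $\mathcal Y'_+$, then $y_1$ satisfies (P).*

**Proof.** Let $\delta=\inf y'_0f(D)-y'_0(y_1)>0$. For $u'\in B$, $n\in\mathbb N$ and $x\in D$,

$$(u'+ny'_0)\big(f(x)-y_1\big)\ \ge\ \inf u'f(D)-u'(y_1)+n\delta .$$

The right side does not depend on $x$ and is positive for large $n$. For such $n$, both $u'+ny'_0$ and $y'_0$ belong to $M(y_1)$. A vector annihilated by $M(y_1)$ is thus annihilated by every $u'\in B$, so it is zero, and Theorem 2 applies. If $u'\in\mathcal Y'_+$, then also $u'+ny'_0\in\mathcal Y'_+$, which proves the last assertion. ∎

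The bounded case [2, Theorem 11] follows at once.

**Theorem 6.** *Suppose that $Y'_+$ distinguishes points, that $f(D)$ is bounded, and that $x_0\in D$ minimizes $y'_0f$ on $D$ for some $y'_0\in Y'_+\setminus\{0\}$. Then $f(x_0)$ is the limit of a sequence of ideal points of (1). These points satisfy (P) if $\mathcal Y'_+\ne\emptyset$.*

**Proof.** Here $B=Y'_+$. Choose $e\in Y$ with $y'_0(e)>0$ and apply Lemma 5 to the points $f(x_0)-e/k$, $k\ge1$. ∎

Boundedness is used only through the equality $B=Y'_+$, a property studied in [5] under the name of dually cone-boundedness. The next theorem allows $f(D)$ to be unbounded.

**Theorem 7.** *Suppose that $x_0\in D$ and $y'_0\in Y'_+$ satisfy*

$$y'_0f(x_0)<y'_0(y)\qquad\text{for every } y\in E\setminus\{f(x_0)\}.\tag{7.1}$$

*Then $f(x_0)$ is the limit of a sequence of ideal points of (1). These points satisfy (P) if $y'_0\in\mathcal Y'_+$.*

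**Proof.** Write $p=f(x_0)$ and let $v\neq0$. Changing its sign if necessary, we have $y'_0(v)\le0$, so $p+v\notin E$ by (7.1). The separation theorem provides $u'\in Y'$ with

$$u'(p+v)<\inf u'(E)\le u'(p).$$

Then $u'\in B$ and $u'(v)\ne0$. Hence $B$ distinguishes points. Note also that $y'_0\in B$.

If $y'_0\ne0$, choose $e$ with $y'_0(e)>0$ and apply Lemma 5 to the points $p-e/k$, $k\ge 1$. If $y'_0=0$, then (7.1) forces $E=\{p\}$. In this case $M(p)=B$, so $p$ is ideal by Theorem 2 and the constant sequence has the required properties. ∎

When $D$ and $f$ are convex, $f(D)+Y_+$ is convex and $E$ is its closure, so (7.1) is hypothesis 13.6 of [2]. Thus Theorem 7 contains [2, Theorem 13]. It also shows that three hypotheses of that theorem can be omitted: 13.1 ($Y$ is a reflexive Banach space), 13.3 ($Y'_+$ distinguishes points) and 13.5 ($f(x_0)$ is a denting point of $f(D)+Y_+$).

The same argument shows exactly which points can be approximated.

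**Theorem 8.** *If $Y\ne\{0\}$, the following conditions are equivalent:*

8.1. *The program (1) has an ideal point.*

8.2. *$B$ distinguishes points.*

8.3. *$E$ contains no straight line.*

*When they hold, every point of $Y\setminus E$ is ideal, and the closure of the set of ideal points is $Y\setminus\operatorname{int}E$.*

**Proof.** Since $M(y_0)\subset B$ for every $y_0$, Corollary 4 shows that 8.1 implies 8.2. A functional bounded below on a line vanishes on its direction, so 8.2 implies 8.3.

Assume 8.3 and fix $p\in E$. For each $v\ne0$, some point $p+tv$ lies outside $E$, and separating it from $E$ gives $u'\in B$ with $u'(v)\ne0$. So $B$ distinguishes points. Now let $y_1\notin E$. Separation gives $y'_0\in B$ with $y'_0(y_1)<\inf y'_0f(D)$, and $y_1$ is ideal by Lemma 5. Such points exist because $Y$ contains a line and $E$ does not. This proves 8.1.

Finally, if $y_0\in\operatorname{int}E$, the cone $C(y_0)$ contains the neighbourhood $E-y_0$ of the origin. It then equals $Y$, and $y_0$ is not ideal by Corollary 4. The set of ideal points therefore lies between $Y\setminus E$ and its closure $Y\setminus\operatorname{int}E$. ∎

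**Remark 9.** The proof that 8.3 implies 8.2 uses only the lines through one point of $E$. Consequently, if $x_0$ minimizes $y'_0f$ with $y'_0\in Y'_+\setminus\{0\}$, condition (7.1) can be replaced by the boundedness of

$$F=\{y\in E: y'_0(y)=y'_0f(x_0)\}.$$

Indeed, a line of $E$ through $f(x_0)$ would lie in $F$. Hence $B$ distinguishes points and Lemma 5 applies as before. For convex programs in $\mathbb R^n$ this variant is stated in [2, Remark 14].

That remark also suggests that, for the usual order of $\mathbb R^n$, it suffices for $F\cap f(D)$ to be bounded. This further variant fails without an additional assumption. In $\mathbb R^2$ take the convex set $D=\{(a,b):a+b>0\}\cup\{(0,0)\}$, let $f$ be the inclusion, and put $x_0=(0,0)$ and $y'_0(a,b)=a+b$. Then $F\cap f(D)$ is a single point, but $E$ is a half-plane, and by Theorem 8 there are no ideal points.
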